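# A Short Proof of Consistency for the Bernstein Sieve Estimator of a Monotone Concave Function and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the consistency theorem of Chak, Madras and Smith (2001). The data are i.i.d. and bounded, and the regression function on the unit square is continuous, non-negative, non-decreasing, strictly concave, and $C^3$ in the interior. If the third derivatives of the true function and of the sieve obey a common bound, and the regressors have full support, then the Bernstein sieve estimator and its first and second derivatives converge uniformly with probability 1. We also recover the versions of the theorem for general supports and for unbounded third derivatives. The proof rounds the observations to a geometric grid. It needs no covering numbers and no compactness of a function space, and its only probabilistic tool is the strong law for relative frequencies.

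*Keywords and Phrases:* concave regression, Bernstein sieve, geometric rounding, derivative estimation, strong consistency.

*JEL Classification:* C13, C14.

## 1 Introduction

Elasticities of substitution depend on two derivatives of a cost function, so a flexible estimator of a technology should recover those derivatives along with the function. Chak, Madras and Smith (2001), hereafter CMS, obtain such a result for least squares over monotone, strictly concave Bernstein polynomials. They state it in four parts, their Theorems 2 to 5.

The first route to the result is through metric entropy. CMS truncate each admissible function near the axes, approximate it at an explicit rate by a Bernstein polynomial, discretize the coefficients, count the resulting functions, and apply a uniform law of Pollard (1984). A separate lemma supplies a priori bounds on first and second derivatives.

A second route is the general compactness method for sieves [see Gallant and Nychka (1987) and Chen (2007)]. One shows that the parameter space has compact closure in a suitable topology, and then verifies a uniform law of large numbers and identification on that closure. Here the method calls for two topologies, since the admissible functions are precompact in $C^2$ when third derivatives are bounded, but are not even equicontinuous otherwise. Both routes also require a proof that the sieve is dense.

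Later work on convex regression concerns other estimators and permits unbounded errors. Seijo and Sen (2011) and Lim and Glynn (2012) study least squares over all convex functions. Curmei and Hall (2020), whose setting is the closest to ours, prove Weierstrass theorems under shape constraints and obtain uniform consistency of polynomial least squares on interior compact sets. These consistency results do not cover second derivatives.

This paper discretizes the data and leaves the functions alone. A concave, non-decreasing function with values in $[0,1]$ moves by at most $\delta$ when its arguments move by a *fraction* $\delta$, even next to the axes, where its slope may be unbounded. Rounding the data to powers of $1-\delta$ therefore changes the least squares criterion by at most $4\delta$ for all admissible functions at once. The rounded data have a discrete distribution, so convergence of relative frequencies is enough. Derivatives are then handled by difference quotients, and the bounds on them follow from their convergence at a single point.

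The ingredients are classical, and our contribution is their combination. The inequality just described is the subhomogeneity of concave monotone maps [see Lemmens and Nussbaum (2012)]. Partitioning the sample space into sets of small oscillation is a familiar device for equicontinuous classes [see Ranga Rao (1962)], and the passage from frequencies to total variation is the argument of Scheffé (1947). The difference quotient arguments are those behind Theorem 25.7 of Rockafellar (1970) and the inequality of Landau (1913). Adding a small quadratic before approximating is standard in shape-preserving approximation. As in CMS and other sieve proofs, the estimator is compared with a feasible approximation to the truth.

Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Model and the Sieve Estimator

Let $I=[0,1]^2$. For $0<A\le\infty$, let $\Psi^{[A]}$ be the set of continuous functions $f:I\to[0,1]$ that are non-decreasing in each variable and that, on $(0,1)^2$, are strictly concave and $C^3$ with all third partial derivatives at most $A$ in absolute value. CMS use the range $[0,\bar d]$. Dividing the response, the functions and $A$ by $\bar d$ gives our normalization.

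The observations $(X_i,Y_i)$ are i.i.d. copies of a pair $(X,Y)\in I\times[0,1]$ with law $P$, and

$$E[Y\mid X]=h(X),\qquad h\in\Psi^{[A]}.$$

Let the degrees $n_1,n_2$ tend to infinity with the sample size $n$. The sieve $S_n^{[A]}$ consists of those polynomials

$$\sum_{v_1=0}^{n_1}\sum_{v_2=0}^{n_2}c_{v_1,v_2}\prod_{j=1}^2\binom{n_j}{v_j}x_j^{v_j}(1-x_j)^{n_j-v_j}$$

that belong to $\Psi^{[A]}$. Every polynomial of degree at most $n_j$ in $x_j$, $j=1,2$, has this form. Hence each polynomial in $\Psi^{[A]}$ lies in $S_n^{[A]}$ for all large $n$.

Write

$$Q_n(f)=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2,\qquad Q(f)=E\{Y-f(X)\}^2,\qquad \|f\|^2=\int f(x)^2\,dP .$$

A *sieve estimator* is any choice of $\hat h_n\in S_n^{[A]}$ such that

$$Q_n(\hat h_n)\le\inf_{f\in S_n^{[A]}}Q_n(f)+\eta_n,\qquad\text{where }\eta_n\to0 .$$

CMS take $\eta_n=0$. We allow a tolerance because strict concavity is not a closed condition, so the infimum need not be attained.

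Let $T$ be the support of $X$, let $U$ be the interior of $T$ in $\mathbb R^2$, and let $\bar U$ be the closure of $U$. We write $\partial_j=\partial/\partial x_j$, $e_j$ for the unit vectors, and $|x|=\max(|x_1|,|x_2|)$. When $A<\infty$, the first and second derivatives of $h$ are Lipschitz on $(0,1)^2$, and we extend them to $I$ by continuity.

## 3 Consistency of the Estimator and Its Derivatives

In each theorem the model is that of Section 2, and $\hat h_n$ is a sieve estimator. The first result is convergence in mean square.

**Theorem 1:** *Let $0<A\le\infty$ and $h\in\Psi^{[A]}$. Then $\|\hat h_n-h\|\to0$ with probability 1.*

Nothing after this point is random: the remaining conclusions hold along every sample path on which $\|\hat h_n-h\|\to0$. The shape restrictions alone control the function and its gradient away from the axes.

**Theorem 2:** *Let $0<A\le\infty$ and $h\in\Psi^{[A]}$. With probability 1, for every $\epsilon_0\in(0,1]$ and $j=1,2$:*

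*(a) $\hat h_n\to h$ uniformly on $T\cap[\epsilon_0,1]^2$;*

*(b) $\partial_j\hat h_n\to\partial_jh$ at every point of $U$;*

*(c) if $P(X\in U)=1$, then $\partial_j\hat h_n\to\partial_jh$ in $L_2(P)$ on $[\epsilon_0,1]^2$.*

A finite bound on third derivatives brings in the second derivatives and the boundary.

**Theorem 3:** *Let $0<A<\infty$ and $h\in\Psi^{[A]}$. With probability 1, $\hat h_n$ and all its first and second partial derivatives converge to those of $h$ uniformly on $\bar U$. In particular, they converge in $L_2(P)$ if $P(X\in \bar U)=1$, and uniformly on $[0,1]^2$ if $T=[0,1]^2$.*

**Remark:** These statements contain the consistency theorem of CMS as follows.

| Statement in CMS | Contained in |
|---|---|
| Theorem 2 | Theorem 1 |
| Theorems 3 and 4 with $A=\infty$ | Theorem 2 |
| Theorems 3 and 4 with $A<\infty$; Theorem 5; the remarks on uniform convergence of derivatives | Theorem 3 |

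Three of their hypotheses are not needed: that the axes have probability zero, that $n_1$ and $n_2$ grow at comparable rates, and that a finite $A$ strictly exceeds the bound on the third derivatives of $h$.

**Remark:** For the cost function $C(w)=w_3h(w_1/w_3,w_2/w_3)$, the Allen-Uzawa elasticities are $\sigma_{ij}=CC_{ij}/(C_iC_j)$. At $w=(x_1,x_2,1)$, the numerator and denominator are polynomials in $x$, in $h$, and in the first and second derivatives of $h$. Under Theorem 3, the estimated elasticity therefore converges uniformly on every compact subset of $\bar U$ on which the true denominator does not vanish.

CMS also give a supplementary result on the fitted coefficients, their Theorem 6, which plays no part in consistency. A note at the end of the Appendix shows that it needs an additional hypothesis and proves it under that hypothesis.

## 4 Conclusion

The consistency of the Bernstein sieve rests on two facts. Admissible functions are insensitive to small relative changes in their arguments, and they can be approximated by admissible polynomials. The first fact makes the statistical problem discrete, whatever the distribution of the regressors and however fast the degrees grow. The bound on third derivatives is needed only for the last, deterministic step. We have not addressed rates of convergence or the multi-equation estimator used in the simulations of CMS.

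## Appendix

**Lemma 1:** *Let $f\in\Psi^{[\infty]}$, $x,z\in I$ and $\delta\ge0$. If $|x_j-z_j|\le\delta\max(x_j,z_j)$ for $j=1,2$, then $|f(x)-f(z)|\le\delta$. In particular, for $\epsilon_0>0$,*

$$|f(x)-f(z)|\le|x-z|/\epsilon_0\qquad\text{for all }x\in I,\ z\in[\epsilon_0,1]^2. \tag{A.1}$$

**Proof:** We may assume $\delta<1$. Then $z\ge(1-\delta)x$ in each coordinate, so monotonicity, concavity and $0\le f\le1$ give

$$f(z)\ge f\big((1-\delta)x\big)\ge(1-\delta)f(x)+\delta f(0)\ge f(x)-\delta .$$

Now exchange $x$ and $z$. □

The next proof uses the Weierstrass theorem with derivatives: *if $g$ is $C^3$ on a neighbourhood of $I$, then some sequence of polynomials converges to $g$ in $C^3(I)$, that is, uniformly on $I$ together with all partial derivatives of order at most three* [see Kingsley (1951)]. This statement involves no shape restriction. It can be proved by multiplying $g$ by a smooth cutoff, convolving with a narrow Gaussian, and truncating the Taylor series of the resulting entire function.

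**Lemma 2:** *For $0<A\le\infty$, every $h\in\Psi^{[A]}$ is a uniform limit on $I$ of polynomials in $\Psi^{[A]}$.*

**Proof:** Let $m=(\frac12,\frac12)$ and $r(x)=1-\frac19\{(2-x_1)^2+(2-x_2)^2\}$. For $0<t<1$, set

$$g_t(x)=(1-t)\,h\big((1-t)x+tm\big)+t\,r(x).$$

For $x\in I$ the argument of $h$ lies in $[t/2,1-t/2]^2$, so $g_t$ is $C^3$ on a neighbourhood of $I$. On $I$, the quadratic $r$ has values in $(0,1)$, positive first derivatives, a negative definite Hessian and zero third derivatives. Hence $g_t$ satisfies every constraint strictly, at every point of $I$:

$$0<g_t<1,\qquad\partial_jg_t>0,\qquad\nabla^2g_t\text{ is negative definite},\qquad|\partial_j\partial_k\partial_lg_t|<A .$$

For finite $A$, the last inequality holds because its left side is at most $(1-t)^4A$. Since $I$ is compact, every polynomial close enough to $g_t$ in $C^3(I)$ satisfies the same inequalities and so lies in $\Psi^{[A]}$. The Weierstrass theorem provides such polynomials arbitrarily close to $g_t$. Finally, $g_t\to h$ uniformly as $t\to0$, because $h$ is uniformly continuous. □

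A strictly concave function can have a singular Hessian, so closeness to $h$ in $C^3$, on which Lemma 4 of CMS relies, does not by itself ensure concavity. The term $t\,r$ supplies the necessary margin.

**Proof of Theorem 1:** Fix $\delta\in(0,1)$. Round each of the three coordinates of $(X,Y)$ upward to the countable grid

$$\{0\}\cup\{(1-\delta)^k:k=0,1,2,\dots\}.$$

Let $p(w)$ be the probability that the rounded triple equals $w$, and let $p_n(w)$ be the relative frequency of $w$ in the rounded sample.

A number $a$ is rounded to a number $a^*$ with $0\le a^*-a\le\delta a^*$. Thus rounding changes $Y$ by at most $\delta$, and by Lemma 1 it changes $f(X)$ by at most $\delta$ for every $f\in\Psi^{[\infty]}$. The squared residual $\{Y-f(X)\}^2$ stays in $[0,1]$ and changes by at most $4\delta$. Rounding in both $Q_n$ and $Q$, we obtain

$$\Delta_n:=\sup_{f\in\Psi^{[\infty]}}|Q_n(f)-Q(f)|\ \le\ 8\delta+\sum_w|p_n(w)-p(w)|\ =\ 8\delta+2\sum_w\{p(w)-p_n(w)\}^+ .$$

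The equality holds because $p$ and $p_n$ both sum to 1. By the strong law, with probability 1 every term of the last sum tends to zero. The terms are dominated by $p(w)$, so the sum tends to zero. Taking $\delta=\frac12,\frac13,\dots$ shows that $\Delta_n\to0$ with probability 1.

Since $E[Y\mid X]=h(X)$, we have $Q(f)=Q(h)+\|f-h\|^2$ for every $f\in\Psi^{[\infty]}$. Let $q$ be a polynomial in $\Psi^{[A]}$. For all large $n$ it lies in $S_n^{[A]}$, and then

$$\|\hat h_n-h\|^2-\|q-h\|^2=Q(\hat h_n)-Q(q)\le2\Delta_n+\eta_n .$$

On the event $\Delta_n\to0$, it follows that $\limsup_n\|\hat h_n-h\|\le\|q-h\|$ for every such $q$. By Lemma 2 the right side can be made arbitrarily small. □

**Lemma 3:** *Let $\Theta\subset I$. If functions $g_n$ have a common Lipschitz constant $L$ on $\bar\Theta$ and tend to zero pointwise on $\Theta$, then they tend to zero uniformly on $\bar\Theta$.*

**Proof:** Given $s>0$, cover $\bar\Theta$ by finitely many balls of radius $s$ with centres $z_i\in\Theta$. Then $\sup_{\bar\Theta}|g_n|\le\max_i|g_n(z_i)|+Ls$. □

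For the next two proofs, put $u_n=\hat h_n-h$ and fix a sample path on which $\|u_n\|\to0$.

**Proof of Theorem 2:** (a) Let $z\in T\cap[\epsilon_0,1]^2$ and $s>0$. The event $|X-z|<s$ has positive probability, and on it $|u_n(z)|\le|u_n(X)|+2s/\epsilon_0$ by (A.1). Averaging over this event gives

$$|u_n(z)|\le\frac{\|u_n\|}{P(|X-z|<s)}+\frac{2s}{\epsilon_0}.$$

Letting $n\to\infty$ and then $s\to0$ shows that $u_n(z)\to0$. By (A.1) and Lemma 3, the convergence is uniform on $T\cap[\epsilon_0,1]^2$.

(b) Since $U\subset T\cap(0,1)^2$, part (a) gives $\hat h_n\to h$ at every point of $U$. Let $z\in U$, and take $s>0$ so small that $z\pm se_j\in U$. By concavity,

$$\frac{\hat h_n(z+se_j)-\hat h_n(z)}{s}\le\partial_j\hat h_n(z)\le\frac{\hat h_n(z)-\hat h_n(z-se_j)}{s}.$$

As $n\to\infty$ and then $s\to0$, both bounds tend to $\partial_jh(z)$.

(c) By (A.1), $|\partial_ju_n|\le2/\epsilon_0$ on $U\cap[\epsilon_0,1]^2$. Apply (b) and bounded convergence. □

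**Proof of Theorem 3:** We may assume that $U$ is not empty. The third derivatives of $u_n$ are bounded by $2A$. For $z\in U$ and $s>0$ with $z+se_k\in U$, Taylor's formula gives

$$|\partial_k\partial_ju_n(z)|\le\frac{|\partial_ju_n(z+se_k)-\partial_ju_n(z)|}{s}+As .$$

Let $n\to\infty$, using Theorem 2(b), and then let $s\to0$. We conclude that the second derivatives of $u_n$, like $u_n$ and its first derivatives, tend to zero pointwise on $U$.

The second derivatives have the common Lipschitz constant $4A$ and converge at a point, so they are bounded on $I$ uniformly in $n$. Hence the first derivatives have a common Lipschitz constant. They too converge at a point, so they are uniformly bounded, and the $u_n$ have a common Lipschitz constant. Lemma 3 with $\Theta=U$ now applies to $u_n$ and to each of its first and second derivatives. □

**A note on the coefficients:** Theorem 6 of CMS asserts that if $\hat h_n\to h$ uniformly on $[\epsilon_0,1]^2$, then $\hat c_{v_1,v_2}-h(v_1/n_1,v_2/n_2)\to0$ uniformly over $v_j/n_j\ge\epsilon_1>\epsilon_0$. Their proof takes the array $\hat c$ to lie in the range $[0,1]$ and to be non-decreasing and concave along rows and columns.

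Under that hypothesis, the argument of Lemma 1, applied along a row and then a column, gives $|\hat c_w-\hat c_v|\le\sum_j|w_j-v_j|/v_j$. The value $\hat h_n(v_1/n_1,v_2/n_2)$ is the mean of $\hat c_W$, where the $W_j$ are independent binomial variables with mean $v_j$ and variance at most $v_j$. It therefore differs from $\hat c_v$ by at most $v_1^{-1/2}+v_2^{-1/2}$, which proves the assertion.

Membership in the sieve alone is not enough. Let $h$ be the quadratic $r$ of Lemma 2, let $X\equiv(\frac12,\frac12)$, $Y=h(X)$ and $n_1=n_2=4n$, and put

$$\phi_n(x)=\{8x_1(1-x_1)(1-2x_1)^2\}^n .$$

The expression in braces lies in $[0,\frac12]$, so $\phi_n\to0$ in $C^3(I)$. For large $n$, both $r$ and $r+\phi_n$ lie in the sieve and fit the data exactly, and both converge uniformly to $h$. Yet their coefficients at $v_1=2n$ differ in absolute value by $8^n\binom{2n}{n}/\binom{4n}{2n}\ge2^n/(2n+1)$.
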